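\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\def\R{\mathbb{R}}
\def\C{\mathcal{C}}
\def\G{\mathcal{G}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{Communication Bounds for Feature-Partitioned Convex Optimization:\\ Weak Coupling Changes the Exponent of the Condition Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that features are split among machines with unlimited local computation, and that at every point some block-diagonal preconditioner reduces the condition number of the Hessian from $\kappa$ to a constant $\chi$. For quadratic objectives, the number of communication rounds is then independent of $\kappa$. We show that for general strongly convex objectives it is a power of $\kappa$, and that $\chi$ governs the exponent. With $m\ge2$ machines, every randomized black-box algorithm needs $\Omega(\kappa^{q/2}\log(1/\epsilon))$ rounds, where $q=(\sqrt\chi-1)/(\sqrt\chi+1)$. Conversely, for fixed $m$, we give an algorithm that uses $\kappa^{(1-1/\chi)/2+o(1)}\log(1/\epsilon)$ rounds. Hence every $\chi>1$ forces polynomially many rounds, and every finite $\chi$ allows a polynomial improvement on the accelerated rate $\sqrt\kappa$. The two exponents are within a factor of four, and their ratio tends to one as $\chi$ grows.
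\end{abstract}

\section{Introduction}
We study the problem
\[
\min_{w\in\R^d} f(w),\qquad w=(w^{[1]},\dots,w^{[m]}),
\]
where $f$ is $L$-smooth and $\lambda$-strongly convex, and machine $j$ is responsible for the features in block $w^{[j]}$. Put $\kappa=L/\lambda$.

Chen, Luo and Zhang \cite{CLZ} proved that $\Omega(\sqrt\kappa\log(1/\epsilon))$ rounds are necessary for a family of algorithms built from partial gradients, local Hessian blocks $f''_{jj}$ and cross blocks $f''_{ji}$. Their family permits only a constant number of local updates per round, so the bound holds even for one machine. Once a machine may optimize its own block exactly, ill-conditioning inside $f''_{jj}$ seems harmless. What should matter is the size of the cross blocks relative to the local ones.

We measure this by a number $\chi\ge1$ such that
\begin{equation}\label{coupling}
D(w)\preceq\nabla^2f(w)\preceq\chi D(w)\qquad\text{for some block-diagonal } D(w),
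\end{equation}
at every point $w$. If $\chi=1$, the objective is separable and one round suffices. If $D(w)$ does not depend on $w$, as for quadratics, then accelerated gradient descent preconditioned by the blocks $f''_{jj}(0)$ takes $O(\chi\log(1/\epsilon))$ rounds, whatever $\kappa$ is. This suggests a question:
\begin{quote}
\emph{If local second-order preconditioning works at every point, does the round complexity still depend on $\kappa$?}
\end{quote}
It does, but less than in the unrestricted case. Our results are the following.

\begin{itemize}
\item For every $\chi>1$ we prove a lower bound of $\Omega(\kappa^{q/2}\log(1/\epsilon))$ rounds, with $q=\frac{\sqrt\chi-1}{\sqrt\chi+1}$. It allows randomization, unlimited local computation and messages of any size, and it uses no span assumption.
\item We show that averaging the exact local solutions converges in $\kappa^{\rho+o(1)}\log(1/\epsilon)$ rounds, with $\rho=\frac{\chi-1}{\chi+1}$. The underlying estimate on the gain from a local solve has the best possible exponent.
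\item We accelerate this method to $\kappa^{(1-1/\chi)/2+o(1)}\log(1/\epsilon)$ rounds, which improves on $\sqrt\kappa\log(1/\epsilon)$ for every finite $\chi$.
\end{itemize}
The numbers $\rho$ and $q$ are the classical contraction factors of gradient descent and Chebyshev iteration at condition number $\chi$. When the preconditioner varies with the point, they reappear as exponents of $\kappa$.

\medskip\noindent\textbf{Related Work} The closest work is \cite{CLZ}, which builds on \cite{AS,Nes}. Its hard instances are quadratic, as are those in the recent lower bounds for randomized algorithms \cite{DEM,Sha}. By the observation above, quadratics cannot give our lower bound.

Local solves are central to CoCoA \cite{CoCoA}, and block-diagonal preconditioning for parallel learning is studied in \cite{ML}. The asymptotic rate of alternating minimization depends only on the coupling at the optimum \cite{Bez}. Its global rates are stated in terms of smoothness constants \cite{BT}, and acceleration gives a square-root dependence on them \cite{GDTG}. Guarantees that avoid $\kappa$ assume one preconditioner valid everywhere \cite{JLM,KPSH}, or a reference function \cite{LFN}, or a bound on how the Hessian varies \cite{KSJ}. Condition \eqref{coupling} supplies none of these. Under it alone, we know of no earlier upper bound with exponent below $1/2$, and no earlier lower bound that grows with $\kappa$ when local solves are free.

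Hiding a chain in random directions is due to \cite{Nem}; see also \cite{WS}. Combining block minimization with a line search towards an auxiliary iterate comes from \cite{GDTG}. Our passage from a pointwise distortion bound to a power law is in the spirit of Morrey's H\"older estimate for quasiconformal maps \cite{Mor}.

\section{Notations and Preliminaries}
Block $j$ has dimension $d_j$, and $\|\cdot\|$ is the Euclidean norm. We write $w^*$ for the minimizer, $f^*=f(w^*)$ and $h_+=\max\{h,0\}$. The \emph{$j$-th section through $w$} is the set of points that agree with $w$ outside block $j$. We use the following facts.

\begin{enumerate}
\item \textbf{Smooth convex functions.} If $f$ is convex and $L$-smooth, then \cite[Theorem 2.1.5]{Nes}
\begin{equation}\label{cocoercive}
\|\nabla f(x)-\nabla f(y)\|^2\le2L\big(f(x)-f(y)-\langle\nabla f(y),x-y\rangle\big).
\end{equation}
Minimizing over some of the variables preserves convexity and $L$-smoothness.

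\item \textbf{The cone $\C_\chi$.} Let $\C_\chi$ be the set of symmetric $H$ with $D\preceq H\preceq\chi D$ for some block-diagonal $D\succeq0$. It is a closed convex cone. A function with Lipschitz gradient is \emph{$\chi$-coupled} if its Hessian lies in $\C_\chi$ almost everywhere.

\item \textbf{Approximation.} Since $\C_\chi$ is closed and convex, such a function is $\chi$-coupled exactly when all its mollifications are. So every $\chi$-coupled function is a uniform limit of $C^\infty$ ones, and a finite pointwise limit of $L$-smooth $\chi$-coupled functions is $\chi$-coupled. Composing with a blockwise affine map also preserves the property.
\end{enumerate}

\section{Definitions and Framework}
\begin{definition}[function family $\G^{\lambda,L,\chi}$]
The family $\G^{\lambda,L,\chi}$ consists of the $\lambda$-strongly convex, $L$-smooth, $\chi$-coupled functions on $\R^d$. A point $\hat w$ is an \emph{$\epsilon$-solution} if $f(\hat w)-f^*\le\epsilon(f(0)-f^*)$.
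\end{definition}

\begin{definition}[section algorithms]
In each round, a \emph{section algorithm of width $Q$} chooses at most $Q$ points, using its random seed and everything learned earlier. For each chosen point $w$, machine $j$ learns the germ of $f$ at every point of the $j$-th section through $w$. The machines then share all that they have learned. The output is an arbitrary function of this information and the seed.
\end{definition}

Some comments on these definitions are in order.
\begin{itemize}
\item The germ of $f$ at a point is its restriction to an arbitrarily small neighborhood. It determines all the derivatives that appear in the update rule of \cite{CLZ}. Knowing a whole section allows any number of local updates, including exact minimization. The model remains a black-box one: the machines learn about $f$ only through sections.

\item Our algorithms need much less. They use exact minimizers on sections, together with values and gradients. For the linear-model losses discussed in \cite{CLZ}, one ReduceAll of the vector of predictions lets each machine evaluate its whole section. Our upper bounds count one such point per round, so they respect the per-round communication budget of \cite{CLZ}.

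\item The class of $\chi$-coupled functions is closed under sums and contains all smooth convex local regularizers $\sum_jr_j(w^{[j]})$. For example, for $\chi\ge2$ and $\tau>0$ it contains the robust loss $\sum_l(\tau+\|A_lw-b_l\|^2)^{3/4}$ whenever each $A_l^TA_l$ lies in $\C_{\chi/2}$. Here the weights of the terms in the Hessian, and hence $D(w)$, change with $w$.
\end{itemize}

\section{Main Results}
Fix $\chi>1$ and $m\ge2$, and recall that
\[
q=\frac{\sqrt\chi-1}{\sqrt\chi+1},\qquad \rho=\frac{\chi-1}{\chi+1}.
\]
We begin with the lower bound.

\begin{theorem}\label{lower}
Let $0<\epsilon<q/400$ and $T=\big\lfloor\kappa^{q/2}/\sqrt{88(\sqrt\chi+1)}\big\rfloor$. Suppose $d_1$ and $d_2$ exceed a fixed polynomial in $\kappa$, $Q$ and $\log(1/\epsilon)$. Any section algorithm of width $Q$ that finds an $\epsilon$-solution with probability at least $1/2$ for every $f\in\G^{\lambda,L,\chi}$ uses at least
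\[
\frac23\,T\log\frac{q}{400\epsilon}
\]
rounds. For fixed $\chi$, large $\kappa$ and small $\epsilon$, this is $\Omega(\kappa^{q/2}\log(1/\epsilon))$.
\end{theorem}

For the upper bounds, let $\pi_j(w)$ be the minimizer of $f$ on the $j$-th section through $w$. The \emph{Jacobi step} is $w^+=\frac1m\sum_j\pi_j(w)$.

\begin{theorem}\label{upper}
For every $\nu>0$ there is $C=C(\chi,\nu)$ such that the following hold for all $f\in\G^{\lambda,L,\chi}$, all $\epsilon\le1/2$ and all dimensions.
\begin{enumerate}
\item[(a)] Repeating the Jacobi step gives an $\epsilon$-solution within $m^C\kappa^{\rho+\nu}\log(1/\epsilon)$ rounds.
\item[(b)] A deterministic algorithm that knows $\lambda,L,\chi$ finds an $\epsilon$-solution within
\[
m^C\,\kappa^{\frac12(1-\frac1\chi)+\nu}\log(1/\epsilon)
\]
rounds.
\end{enumerate}
\end{theorem}

The ratio of $\frac12(1-\frac1\chi)$ to $q/2$ is $(1+1/\sqrt\chi)^2<4$. For fixed $m$ and $\chi$, the round complexity is therefore $\kappa^{\Theta(1-1/\chi)}\log(1/\epsilon)$, with absolute constants in the exponent. For instance, the exponent lies in $[1/6,3/8]$ when $\chi=4$. Part (a) shows that for $\chi<3$ even the plain Jacobi method, which has no parameters, beats $\sqrt\kappa$.

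The same exponents apply without strong convexity.

\begin{corollary}\label{convex}
Fix $m$, $\chi$ and $\nu>0$. Consider $L$-smooth $\chi$-coupled functions with a minimizer of norm at most $R$, in sufficiently high dimension. As $LR^2/\epsilon\to\infty$, the number of rounds needed to reach $f(\hat w)-f^*\le\epsilon$ is $\Omega\big((LR^2/\epsilon)^{q/2}\big)$ and $O\big((LR^2/\epsilon)^{(1-1/\chi)/2+\nu}\big)$.
\end{corollary}

\section{Proof of Main Results}
\subsection{Proof of Theorem \ref{lower}}
The hard function contains an auxiliary scalar $r$, which is pulled towards $0$ past a sequence of walls. Wall $k$ gives way only if machines 1 and 2 have \emph{both} increased a hidden coordinate. It has no effect on $f$ until $r$ reaches it. A machine that varies only its own block therefore cannot see beyond the next wall.

Put $\alpha=\sqrt\chi-1$ and $p=\sqrt\chi+1$, so that $p=\alpha+2$ and $q=\alpha/p$. The walls are copies of the $C^2$ function
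\[
\psi(h,z)=h_+^p\,z^{-\alpha}\qquad(h\in\R,\ z>0).
\]
We may assume $T\ge1$, which implies $\kappa\ge176$. After multiplying $f$ by a constant, we may also assume $\lambda=\alpha/T$. Let $k_0$ be the largest integer strictly below the claimed bound, and set
\[
\ell=k_0+T,\qquad N=\lceil4\sqrt\kappa\rceil,\qquad M=4(2Qk_0+T)N,\qquad r_k=e^{-k/T},\qquad a_k=r_k^{3/4}.
\]
On each machine $j\in\{1,2\}$, reserve $\ell$ disjoint groups of coordinates $w_{jk}\in\R^M$, $k=1,\dots,\ell$. Draw indices $i_{jk}\in\{1,\dots,M\}$ independently and uniformly. Let the auxiliary vector $s_{jk}$ range over the simplex $\{s\in\R^M:s\ge0,\ \sum_is(i)\le1-1/N\}$, and write
\[
z_{jk}=1/N+s_{jk}(i_{jk})\in[1/N,1].
\]
With $b=\frac{2p}T\sum_{k=1}^{\ell}r_k^{1/2}\le4p$, define $f(w)=\min_{s,\,r\in\R}G(w,s,r)$, where
\begin{equation}\label{hard}
G=\frac\lambda2\|w\|^2+\frac{L-\lambda}2\sum_{j,k}\|w_{jk}-a_ks_{jk}\|^2+\frac{r^2}2+br+\frac1T\sum_{j,k}a_k^2\,\psi\Big(1-\frac r{r_k},\,z_{jk}\Big).
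\end{equation}

\begin{lemma}\label{member}
We have $f\in\G^{\lambda,L,\chi}$ and $f(0)-f^*\le5p$. Moreover $w^*_{jk}=(1-1/\kappa)(1-1/N)\,a_ke_{i_{jk}}$.
\end{lemma}
\begin{proof}
For $h>0$, the second derivative of $\psi$ in the direction $(hx,zy)$ is
\[
\psi\cdot\big(p(p-1)x^2-2p\alpha xy+\alpha(\alpha+1)y^2\big)\ \ge\ \frac1\chi\,\psi\cdot\alpha(\alpha+1)y^2 .
\]
To see this, minimize over $x$ and use $p\alpha=\chi-1$ and $(p-1)(\alpha+1)=\chi$. For $h\le0$ the Hessian vanishes. Thus in all cases
\begin{equation}\label{wall}
\nabla^2\psi[(\dot h,\dot z)]\ge\chi^{-1}\nabla^2\psi[(0,\dot z)]\ge0,
\end{equation}
where brackets denote the quadratic form. In particular $G$ is strongly convex, and its minimizer $(s,r)$ is unique and continuous in $w$. The function $f-\frac\lambda2\|w\|^2$ is a Moreau envelope in the reserved coordinates, so it is convex and $(L-\lambda)$-smooth.

To check the coupling, add to $G$ the logarithmic barriers of the simplices, multiplied by $\tau>0$, and let $f_\tau$ be the resulting minimum. By the implicit function theorem, $f_\tau$ is $C^2$ and
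\[
\nabla^2f_\tau[v]=\min_{\dot s,\dot r}\mathcal Q(v,\dot s,\dot r),
\]
where $\mathcal Q$ is the Hessian form of the modified $G$ at its minimizer. By \eqref{wall}, $\mathcal Q(v,\dot s,\dot r)\ge\chi^{-1}\mathcal Q(v,\dot s,0)$. When $r$ is frozen the machines do not interact, so $\min_{\dot s}\mathcal Q(v,\dot s,0)=v^TDv$ with $D$ block-diagonal. Hence $D/\chi\preceq\nabla^2f_\tau\preceq D$. Each $f_\tau$ is $L$-smooth and $f_\tau\to f$ pointwise as $\tau\to0$, so $f$ is $\chi$-coupled.

Now take $r=0$, $s_{jk}=(1-1/N)e_{i_{jk}}$, and $w$ as in the statement with all unreserved coordinates zero. The derivatives of $G$ in $w$ and $r$ vanish there. Since $\lambda=\alpha/T$, the gradient in $s_{jk}$ is a negative multiple of $e_{i_{jk}}$. So this point minimizes $G$, and $f^*\ge0$. Finally, $f(0)\le G(0,0,1)=\frac12+b\le5p$.
\end{proof}

Say that $w$ \emph{misses} $(j,k)$ if at least $N$ indices $i\ne i_{jk}$ satisfy $w_{jk}(i)\ge w_{jk}(i_{jk})$. For a fixed $w$, this fails for at most $N$ of the $M$ values of $i_{jk}$. Let $f_k$ be defined like $f$, with the same $b$, but keeping only the walls of index at most $k$ in the last sum of \eqref{hard}. It does not depend on the indices $i_{jl}$ with $l>k$.

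\begin{lemma}\label{block}
If $w$ misses $(j,k)$ for some $j\in\{1,2\}$, then $f=f_k$ in a neighborhood of $w$.
\end{lemma}
\begin{proof}
It suffices to show that the minimizer in \eqref{hard} has $r>r_{k+1}$. The same then holds at all points near $w$. The omitted walls vanish near such a minimizer, so by convexity it also solves the problem defining $f_k$.

Suppose instead that $r\le r_{k+1}$. Write $h=1-r/r_k\ge1/(2T)$ and $z=z_{jk}$. Stationarity in $r$ says
\[
r+b=\frac pT\sum_{j',l}r_l^{1/2}\,(1-r/r_l)_+^{p-1}\,z_{j'l}^{-\alpha}.
\]
Since every $z_{j'l}\le1$, this is impossible for $r<0$. So $0\le r\le r_k$ and $h\le1$. Bound $z_{j'l}^{-\alpha}$ below by $1$ in all terms other than $(j,k)$, and use $1-(1-x)_+^{p-1}\le p\min\{1,x\}$ for $x\ge0$. We obtain
\[
\frac pT\,r_k^{1/2}\big(h^{p-1}z^{-\alpha}-1\big)\le r_k+\frac{2p^2}T\sum_lr_l^{1/2}\min\Big\{1,\frac{r_k}{r_l}\Big\}\le(1+10p^2)\,r_k^{1/2},
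\]
because the $l$-th summand equals $r_k^{1/2}e^{-|l-k|/(2T)}$. Therefore
\begin{equation}\label{force}
h^{p-1}z^{-\alpha}\le11pT.
\end{equation}

Among the $N$ indices that witness the miss, some $i$ has $s_{jk}(i)\le1/N$. If $s_{jk}(i_{jk})>0$, we can move a little mass from $i_{jk}$ to $i$, and this cannot decrease $G$. Since $w_{jk}(i)\ge w_{jk}(i_{jk})$ and $L-\lambda=(\kappa-1)\alpha/T$, it follows that
\[
(\kappa-1)(z-2/N)\le h^pz^{-\alpha-1}\le11pTh/z .
\]
If $z\ge4/N$, this gives $z^2\le44pTh/\kappa$. If $z<4/N$, the same bound holds because $z^2\le1/\kappa$ and $Th\ge1/2$. Insert it into \eqref{force} and use $p-1-\alpha/2=p/2$:
\[
\kappa^{\alpha/2}\le11pT\,(44pT)^{\alpha/2}h^{-p/2}<(88pT^2)^{p/2}.
\]
Thus $\kappa^q<88pT^2$, contrary to the definition of $T$.
\end{proof}

We can now prove the theorem. Consider an algorithm with $k_0$ rounds, and simulate it by answering round $k$ according to $f_k$. In the simulation, the points chosen in round $k$ are independent of $i_{1k}$ and $i_{2k}$. The output $\hat w$ is independent of all $i_{jk}$ with $k>k_0$. By the choice of $M$, with probability at least $3/4$ both of the following hold:
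\begin{itemize}
\item for each $k\le k_0$, every point chosen in round $k$ misses $(1,k)$ and $(2,k)$;
\item $\hat w$ misses $(1,k)$ for all $k_0<k\le\ell$.
\end{itemize}
Assume this event. Along any section, at least one of the blocks 1 and 2 stays fixed. So Lemma \ref{block} applies at every point of every section seen in round $k$. By induction on $k$, the simulation coincides with the true run on $f$.

For $k>k_0$, some other entry of $\hat w_{1k}$ is at least its entry at $i_{1k}$. In $w^*_{1k}$, the entry at $i_{1k}$ exceeds all others by at least $a_k/2$. Hence $\|\hat w_{1k}-w^*_{1k}\|^2\ge a_k^2/8$, and
\begin{equation}\label{error}
f(\hat w)-f^*\ge\frac\lambda2\cdot\frac{Ta_\ell^2}8=\frac\alpha{16}\,e^{-\frac32(k_0/T+1)}\ge\frac q{400}\,e^{-3k_0/(2T)}\big(f(0)-f^*\big).
\end{equation}
By the choice of $k_0$, the point $\hat w$ is not an $\epsilon$-solution. Some fixed choice of the indices therefore makes the algorithm fail with probability at least $3/4$. \qed

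\subsection{Proof of Theorem \ref{upper}}
The main task is to understand points at which no single machine can gain much. We give each machine its own proximal step size and study how the total gain grows with these step sizes.

Let $\varphi:\R^m\to\R$ be $\chi$-coupled with blocks of size one, bounded below, and with $\varphi(0)=0$. For $x\in\R^m$, put
\[
u(x)=\max_{v\in\R^m}\Big\{-\varphi(v)-\frac12\sum_je^{-x_j}v_j^2\Big\}.
\]
This function is nonnegative, bounded and nondecreasing in each $x_j$. We write $\partial$ for the derivative along $\one=(1,\dots,1)$.

\begin{lemma}\label{pde}
If $\varphi$ is $C^2$, then $u$ is $C^2$ and $\partial u\le u$. For every complex vector $\sigma$ with $|\sigma_1|=\dots=|\sigma_m|=1$,
\begin{equation}\label{wave}
\partial^2u\le\rho\,\partial u+(1-\rho^2)\,\sigma^*\nabla^2u\,\sigma .
\end{equation}
\end{lemma}
\begin{proof}
Let $E=\diag(e^{x_j/2})$. The maximizer satisfies $\nabla\varphi(v)+E^{-2}v=0$. Put $y=E^{-1}v$ and $B=E\,\nabla^2\varphi(v)\,E$. The envelope theorem gives $\partial u/\partial x_j=y_j^2/2$. Differentiating the optimality condition then gives
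\[
\nabla^2u=\tfrac12\diag(y)\,\omega(B)\diag(y),\qquad\text{where }\ \omega(t)=\frac{1-t}{1+t}.
\]
By convexity, $0=\varphi(0)\ge\varphi(v)+\|y\|^2$. Hence $u\ge\|y\|^2/2=\partial u$.

There is a diagonal $D\succeq0$ with $D\preceq B\preceq\chi D$. As $\omega$ is operator decreasing, $\omega(\chi D)\preceq\omega(B)\preceq\omega(D)$. Therefore
\[
\partial^2u\le\frac12\sum_jy_j^2\,\omega(D_{jj}),\qquad \sigma^*\nabla^2u\,\sigma\ge\frac12\sum_jy_j^2\,\omega(\chi D_{jj}).
\]
For $t\ge0$ and $\xi=\omega(\chi t)\in(-1,1]$, we have $\omega(t)=\frac{\rho+\xi}{1+\rho\xi}\le\rho+(1-\rho^2)\xi$. Summing over $j$ proves \eqref{wave}.
\end{proof}

The bound $\partial u\le u$ lets the gain grow linearly with the step size. The next lemma lowers the exponent from $1$ to essentially $\rho$, once the gains of individual machines are accounted for.

\begin{lemma}\label{growth}
Let $\rho<\beta\le1$, and put $\theta=\beta(\beta-\rho)/4$ and $K_0=2(1+e^{1/(2\theta)})m^{\beta/\theta}$. Suppose $u(x)\le U$ whenever at most one coordinate of $x$ exceeds $x_0$. Then for all $t\ge1$,
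\[
u\big((x_0+\log t)\one\big)\le K_0\,t^\beta\,U .
\]
\end{lemma}
\begin{proof}
By uniform approximation we may take $\varphi$ to be $C^2$. We translate $x$ so that $x_0=0$. If $\nabla\varphi(0)=0$ then $u\equiv0$, so assume otherwise; then $u>0$ everywhere.

Let $\bar u(x)=\mathbb E\,u(x+Z\one)$, where $Z$ is Gaussian with mean $0$ and variance $1/\theta$. The formulas in Lemma \ref{pde} show that $u$ has bounded first and second derivatives, so $\bar u$ also satisfies \eqref{wave}. Monotonicity gives $u\le2\bar u$. Put $g=\log\bar u$. The function $\zeta\mapsto e^{\theta\zeta^2/2}\bar u(x+\zeta\one)$ is the Laplace transform of a positive measure, hence log-convex. Therefore
\begin{equation}\label{semiconvex}
\partial^2g\ge-\theta .
\end{equation}

We compare $g$ with
\[
\Lambda(x)=\frac\beta{2\theta}\log\sum_{i<j}e^{\theta(x_i+x_j)} .
\]
The entries of $\nabla\Lambda$ are nonnegative, sum to $\beta$, and are at most $\beta/2$. They are thus the side lengths of a closed, possibly degenerate, planar polygon. So at each $x$ there is a vector $\sigma$ as in Lemma \ref{pde} with $\sigma^*\nabla\Lambda=0$. Also $\sigma^*\nabla^2\Lambda\,\sigma\le2\beta\theta$, since this quantity is $\beta\theta/2$ times a variance of the numbers $\sigma_i+\sigma_j$.

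Let $\Omega$ be the set of $x$ whose second largest coordinate is nonnegative, and let $U'=(1+e^{1/(2\theta)})U$. We claim that $g-\Lambda\le\log U'$ on $\Omega$. Since $\Lambda\ge0$ on $\Omega$, the function $g-\Lambda$ is bounded above there. If the second largest coordinate of $x$ is zero, then $0\le\partial u\le u$ gives $u(x+Z\one)\le\max\{1,e^Z\}U$, and the claim holds at $x$.

Suppose the claim fails somewhere. For small $\tau>0$, the function $g-\Lambda-\tau\|x\|^2$ then attains its maximum over $\Omega$ at an interior point $x_\tau$. Moreover $\tau\|x_\tau\|^2$ stays bounded as $\tau\to0$. So at $x_\tau$,
\[
\nabla g=\nabla\Lambda+o(1),\qquad\nabla^2g\preceq\nabla^2\Lambda+2\tau I .
\]
Dividing inequality \eqref{wave} for $\bar u$ by $\bar u$ gives
\[
\partial^2g+(\partial g)^2\le\rho\,\partial g+(1-\rho^2)\big(\sigma^*\nabla^2g\,\sigma+|\sigma^*\nabla g|^2\big).
\]
Choose $\sigma$ at $x_\tau$ as above, apply \eqref{semiconvex}, and let $\tau\to0$. We get $\beta^2-\theta\le\rho\beta+2\beta\theta$. Thus $4\theta=\beta(\beta-\rho)\le3\theta$, a contradiction.

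The lemma follows from the claim, because $\Lambda((\log t)\one)\le\beta\log t+(\beta/\theta)\log m$.
\end{proof}

We return to $f$. Define
\[
F(w)=\frac1m\sum_jf(\pi_j(w)),\qquad\Phi=\frac{f+F}2,\qquad\delta=f-F .
\]
Both $F$ and $\Phi$ are convex and $L$-smooth, and $f^*\le F\le\Phi\le f$. With $g_j=\nabla f(\pi_j(w))$, we have $g_j^{[j]}=0$ and $\nabla F(w)=\frac1m\sum_jg_j$. All these quantities can be computed at a given point in $O(m)$ rounds.

Let $\delta_j=f(w)-f(\pi_j(w))$, so that $\delta(w)$ is the average of the $\delta_j$. By \eqref{cocoercive}, $\|\nabla f(w)-g_j\|^2\le2L\delta_j$. In particular, block $j$ of $\nabla f(w)$ has squared norm at most $2L\delta_j$. Consequently
\begin{equation}\label{gradient}
\max\big\{\|\nabla F(w)\|^2,\ \|\nabla\Phi(w)\|^2\big\}\le8mL\,\delta(w).
\end{equation}
By convexity, the Jacobi step satisfies
\begin{equation}\label{jacobi}
\Phi(w^+)\le f(w^+)\le F(w)=f(w)-\delta(w)=\Phi(w)-\tfrac12\delta(w).
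\end{equation}

The next lemma says that when the local gains are small, $\nabla F$ has a large inner product with $w-w^*$. Fix $\beta\in(\rho,1]$ and put $K=\chi m^3K_0$.

\begin{lemma}\label{key}
Let $w\ne w^*$, $\Gamma=f(w)-f^*$ and $S=\langle\nabla F(w),w-w^*\rangle$. Then $S\ge0$, and for all $t\ge1$,
\[
\Gamma\le K\,t^\beta\Big(\delta(w)+\frac{S^2}{t\,\Gamma}\Big).
\]
\end{lemma}
\begin{proof}
Put $S_{ji}=\langle g_j^{[i]},(w-w^*)^{[i]}\rangle$ and $S_j=\sum_iS_{ji}$. Then $S_{jj}=0$, and $S$ is the average of the $S_j$.

Fix $j$ and let $y=\pi_j(w)-w^*$. Averaging the Hessian between $w^*$ and $\pi_j(w)$ gives $g_j=Hy$ for some $H\in\C_\chi$; if $f$ is not $C^2$, mollify and pass to the limit. Hence $S_j=y^THy\ge0$. If $\tilde y$ is obtained from $y$ by changing the signs of some blocks, then $\tilde y^TH\tilde y\le\chi\,y^THy$. So $\tilde y^THy\le\sqrt\chi\,S_j$ by Cauchy--Schwarz. The best choice of signs yields
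\[
\sum_i|S_{ji}|\le\sqrt\chi\,S_j\le\sqrt\chi\,mS .
\]

Let $\varphi(v)=f(w_v)-f(w)$, where $w_v^{[i]}=w^{[i]}+v_i(w^*-w)^{[i]}$. The tangent plane of $f$ at $\pi_j(w)$ gives $-\varphi(v)\le\delta_j+\sum_{i\ne j}S_{ji}v_i$. So the hypothesis of Lemma \ref{growth} holds for any $x_0$, with
\[
U=m\,\delta(w)+\tfrac12e^{x_0}\chi m^2S^2 .
\]
Take $e^{x_0}=m/(t\Gamma)$. The choice $v=\one$ shows that $u((x_0+\log t)\one)\ge\Gamma/2$. Hence $\Gamma\le2K_0t^\beta U$, which implies the result.
\end{proof}

\paragraph{Part (a).} By \eqref{gradient} and strong convexity, $S^2\le16m\kappa\,\delta(w)\,\Gamma$. Lemma \ref{key} with $t=\kappa$ gives
\begin{equation}\label{onestep}
\delta(w)\ge\frac{f(w)-f^*}{17mK\kappa^{\beta}} .
\end{equation}
Together with \eqref{jacobi}, this proves (a) on taking $\beta=\min\{1,\rho+\nu\}$.

\paragraph{Part (b).} We describe a phase that starts from a point $w$ with $\Phi(w)-f^*\le\Delta$ and ends with $\Phi(w)-f^*\le\Delta/2$. Set
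\[
t=\kappa^{1/(1+\beta)},\qquad\delta_0=\frac\Delta{4Kt^\beta},\qquad S_0=\Delta\sqrt{\frac{t^{1-\beta}}{8K}},\qquad G_0^2=8mL\delta_0,\qquad R^2=\frac{4\Delta}\lambda .
\]
Initialize $z=w$, and repeat the following $\lceil(8K+1024m)t^\beta\rceil+1$ times.
\begin{enumerate}
\item Move $w$ along the segment $[w,z]$, without increasing $\Phi$, so that $\langle\nabla\Phi(w),z-w\rangle\ge-S_0/4$.
\item If $\delta(w)>\delta_0$, replace $w$ by $w^+$. Otherwise replace $z$ by $z-\frac{S_0}{4G_0^2}\nabla\Phi(w)$.
\end{enumerate}
Step 1 is implemented as follows. If the derivative of $\Phi$ along the segment is nonpositive at $z$, take $w=z$. Otherwise run $O(\log(K\kappa))$ steps of bisection on the sign of this derivative, and take the endpoint of the final interval nearer to the old $w$. This never increases $\Phi$. By smoothness it gives the required inequality whenever $\|z-w\|\le2R$.

Since $\Phi(w)$ never increases and $f-f^*\le2(\Phi-f^*)$, we always have $\|w-w^*\|\le R$. Suppose that $\Phi(w)-f^*>\Delta/2$ throughout the phase, so that $\Gamma>\Delta/2$. By \eqref{jacobi}, there are at most $2\Delta/\delta_0=8Kt^\beta$ Jacobi steps.

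In any other iteration $Kt^\beta\delta(w)\le\Gamma/2$, so Lemma \ref{key} gives $S\ge S_0$. As $\langle\nabla f(w),w-w^*\rangle\ge0$, step 1 then implies
\[
\langle\nabla\Phi(w),z-w^*\rangle\ge S_0/2-S_0/4=S_0/4 .
\]
Also $\|\nabla\Phi(w)\|\le G_0$ by \eqref{gradient}. The update therefore decreases $\|z-w^*\|^2$ by at least $S_0^2/(16G_0^2)$. By induction $\|z-w^*\|\le R$, which justifies step 1. The number of these updates is at most
\[
16G_0^2R^2/S_0^2=1024m\kappa/t=1024mt^\beta .
\]
The two counts add up to less than the length of the phase. This contradiction shows that the phase succeeds.

Start at $w=0$ with $\Delta=\|\nabla f(0)\|^2/(2\lambda)$, which lies between $f(0)-f^*$ and $\kappa(f(0)-f^*)$. Halve $\Delta$ after each phase. Then $\lceil\log_2(2\kappa/\epsilon)\rceil$ phases give an $\epsilon$-solution, and each costs $O(mK\kappa^{\beta/(1+\beta)}\log(K\kappa))$ rounds. Since $\rho/(1+\rho)=\frac12(1-1/\chi)$, taking $\beta$ close enough to $\rho$ proves (b). \qed

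\paragraph{Sharpness of \eqref{onestep}.} This inequality fails for every exponent below $\rho$, already when $m=d=2$. Choose $0<c<1-1/\chi$, and define $\vartheta>0$ by $(1+\vartheta)/(1-c)=\chi$. Let $P(s)=(s_1^{-\vartheta}+s_2^{-\vartheta})^{-c/\vartheta}$ and
\[
f(w)=\tfrac12\|w\|^2+\inf_{s>0}\Big\{\tfrac{\kappa-1}2\|w-s\|^2-P(s)\Big\}.
\]
With $\mu_i=s_i^{-\vartheta}/(s_1^{-\vartheta}+s_2^{-\vartheta})$, a computation gives
\[
-\diag(s)\,\nabla^2P\,\diag(s)=cP\cdot\big((1+\vartheta)\diag(\mu)-(c+\vartheta)\mu\mu^T\big).
\]
This matrix is in $\C_\chi$, because $0\preceq\mu\mu^T\preceq\diag(\mu)$. As in Lemma \ref{member}, it follows that $f\in\G^{1,\kappa,\chi}$. We have $f(0)\le0$. Since $P\le\min\{s_1,s_2\}^c$, we also have $f\ge-O(\kappa^{-c/(2-c)})$ on both axes. On the other hand, $f^*\le\inf_s\{\frac12\|s\|^2-P(s)\}$, which is a negative constant. So $\delta(0)=O(\kappa^{-c/(2-c)})(f(0)-f^*)$, and $c/(2-c)\to\rho$ as $c\to1-1/\chi$.

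\subsection{Proof of Corollary \ref{convex}}
For the upper bound, add $\frac{\epsilon}{2R^2}\|w\|^2$ to $f$. The sum is $\chi$-coupled, has condition number at most $1+LR^2/\epsilon$, and has initial gap at most $LR^2/2$. Apply Theorem \ref{upper}(b) with $\nu/2$ to reduce this gap to $\epsilon/2$.

For the lower bound, use \eqref{hard} with $k_0=T$. Lemma \ref{member} gives $L\|w^*\|^2\le2\alpha\kappa$. By \eqref{error}, the error after $T$ rounds is at least $\alpha e^{-3}/16$ with probability at least $3/4$. Take $\kappa$ to be a small constant multiple of $LR^2/\epsilon$, and rescale the function and its argument. \qed

\section{Conclusion}
A bound on the cross blocks of the Hessian, imposed point by point, does not remove the condition number from the round complexity of feature-partitioned optimization. It changes the exponent, which for a fixed number of machines lies between
\[
\frac12\cdot\frac{\sqrt\chi-1}{\sqrt\chi+1}\qquad\text{and}\qquad\frac12\Big(1-\frac1\chi\Big).
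\]
Quadratics, which need only $O(\chi\log(1/\epsilon))$ rounds, are thus far from the worst case when local computation is free. We have not determined the exact exponent. The sharpness example concerns a single round of local solves, and it does not rule out a faster method over many rounds.

\end{document}
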